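# A Pigeonhole Proof of Shinohara's Theorem on Inference from Positive Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Shinohara proved that, for every fixed $n$, the minimal models and the languages of length-bounded elementary formal systems with at most $n$ axioms are inferable from positive data. Here the alphabet and the set of predicate symbols are finite, and substitutions are nonerasing. We give a short, self-contained proof of both statements. Its combinatorial core is that $n$ axioms cannot occupy $n+1$ disjoint intervals of lengths. The proof needs neither finite elasticity nor induction on the number of axioms, and it includes the inference machine.

## 1. Introduction

In inductive inference from positive data, a machine reads an enumeration of an unknown set and must eventually settle on a correct description of it. The main obstacle is that no example ever refutes a guess that is too large. Gold [8] showed that the task is impossible for any class containing all finite languages and an infinite one. Angluin [2] characterized the indexed families for which it is possible.

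Shinohara [15, 17] found very rich inferable classes by means of elementary formal systems (EFS's), which are logic programs whose terms are strings [4, 18]. For example, the two axioms $p(a)\leftarrow$ and $p(xx)\leftarrow p(x)$ define the language $\{a^{2^k}\mid k\ge 0\}$. This EFS is length-bounded: in no instance of an axiom is the body longer than the head. Length-bounded EFS's define exactly the context-sensitive languages of nonempty words [4]. Shinohara's theorem says that any fixed bound on the number of axioms makes both their models and their languages inferable from positive data [15, Theorems 14 and 15].

The proof in [15] establishes a property called finite elasticity, by induction on the number of axioms. It assumes an infinite sequence of counterexamples and considers when each of them becomes reduced with respect to the data. It then distinguishes two cases, and in one of them extracts an infinite sequence of smaller systems. The inference machine comes from a separate theorem of Wright [19] (see also [14]). The result was later extended to monotonic formal systems [16]. Moriyama and Sato [13] studied finite elasticity for a wider class of EFS's, and Jain and Sharma [9] obtained ordinal bounds on the number of mind changes. Finite elasticity can also be approached through general preservation theorems: that of Kanazawa [10], which rests on König's lemma, and its extension by Akama [1] to monotone continuous maps.

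In this paper we argue directly. Fix a target set. There are only finitely many systems whose axioms are all short. Hence the target's elements up to some greater length refute every one of these systems that fails to cover the target. Repeating this step gives $n+1$ consecutive intervals of lengths, and a system with $n$ axioms has no axiom in one of them. If that system covers the target up to the end of the last interval, its axioms below the empty interval escape refutation, and so they cover the whole target. Thus, after finitely many examples, every consistent guess contains the target, and the machine only has to prefer small guesses.

Finite samples with this property are known as characteristic sets [3], and their sufficiency for inference is also known [11, 12]. Iterating a bound until an empty interval appears is a familiar device, used for instance in the gap theorem of complexity theory [5]. Our contribution is to construct characteristic sets for EFS's by this device (Lemma 3), an argument we have not found in the literature. The known facts that we need are all proved in Section 2.

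## 2. Preliminaries

The setting is that of [15]. We write $\#S$ for the number of elements of a set $S$.

### 2.1 Elementary formal systems

Fix three disjoint sets: a finite nonempty alphabet $\Sigma$, a countable set $X$ of variables, and a finite set $\Pi$ of predicate symbols, each with a nonnegative arity.

**DEFINITION** A *term* is an element of $(\Sigma\cup X)^+$. An *atom* is an expression $A=p(\pi_1,\dots,\pi_r)$, where $p\in\Pi$ has arity $r$ and the $\pi_j$ are terms. Its *length* is $|A|=|\pi_1|+\dots+|\pi_r|$. A *clause* $A\leftarrow B_1,\dots,B_k$, with $k\ge0$, consists of a *head* atom $A$ and *body* atoms $B_j$. An *EFS* is a finite set of clauses, its *axioms*.

**DEFINITION** A *substitution* $\theta$ replaces each variable by a term, which is nonempty by definition. Applying it to a clause gives an *instance* of that clause. An expression without variables is *ground*, and $HB$ denotes the set of ground atoms.

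**DEFINITION** A *proof tree* over an EFS $\Gamma$ is a finite tree labelled by ground atoms, in which each node and its children form the head and the body of a ground instance of an axiom. The *minimal model* $M(\Gamma)$ is the set of root labels of proof trees over $\Gamma$. For unary $p\in\Pi$ we put
$$L(\Gamma,p)=\{w\in\Sigma^+\mid p(w)\in M(\Gamma)\}.$$

This is the usual description of the least Herbrand model. It agrees with provability by substitution and modus ponens, through which [15] defines languages. Indeed, a proof tree yields such a derivation, and conversely both rules preserve the property that all ground instances of a clause are true in $M(\Gamma)$.

**DEFINITION** An EFS is *length-bounded* if each of its axioms $A\leftarrow B_1,\dots,B_k$ satisfies $|A\theta|\ge|B_1\theta|+\dots+|B_k\theta|$ for all substitutions $\theta$.

This condition is decidable [4]. The left side minus the right side equals $d+\sum_x d_x(|x\theta|-1)$, where $d=|A|-\sum_j|B_j|$ and $d_x$ is the number of occurrences of $x$ in the head minus the number in the body. The condition therefore holds exactly when $d$ and all $d_x$ are nonnegative.

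For $S\subseteq HB$, an EFS $\Gamma$ and an integer $m\ge0$, put
$$S[m]=\{A\in S\mid |A|<m\},\qquad \Gamma[m]=\{C\in\Gamma\mid \text{the head of } C \text{ has length}<m\}.$$
The set $S[m]$ is always finite. The next lemma collects standard consequences of length-boundedness (compare [4, 15]).

**LEMMA 1** Let $\Gamma$ range over the length-bounded EFS's.

(a) $M(\Gamma)[m]\subseteq M(\Gamma[m])\subseteq M(\Gamma)$ for every $m$.

(b) For each $m$, there are only finitely many sets of the form $M(\Gamma[m])$.

(c) Given $\Gamma$ and $A\in HB$, one can decide whether $A\in M(\Gamma)$.

*Proof* (a) No label in a proof tree is longer than the label of its parent. So if the root is shorter than $m$, all labels are. Substitution never shortens an atom, so the tree uses only axioms of $\Gamma[m]$. The second inclusion holds because $\Gamma[m]\subseteq\Gamma$.

(b) Every variable of an axiom occurs in its head, since otherwise a long word substituted for it would violate length-boundedness. Thus an axiom of $\Gamma[m]$ has fewer than $m$ variables, and all its atoms are shorter than $m$. After renaming variables, these atoms come from a finite set depending only on $m$. Order and repetition within a body do not affect the model. Disregarding them, there are finitely many such axioms, and hence finitely many sets of them.

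(c) As in (a), a proof tree for $A$ uses only instances in which variables are replaced by words of length at most $|A|$. List these finitely many ground clauses, apply them until no new atom appears, and check whether $A$ has appeared. $\square$

### 2.2 Inductive inference from positive data

Let $U$ be $HB$ or $\Sigma^+$, with an effective enumeration $u_1,u_2,\dots$. Following [15], we call subsets of $U$ *rules*.

**DEFINITION** A class of rules $R_1,R_2,\dots$ is an *indexed family* if one can decide, given $i$ and $u\in U$, whether $u\in R_i$.

**DEFINITION** A *positive presentation* of a nonempty rule $R$ is an infinite sequence $s_1,s_2,\dots$ whose set of terms is $R$. An *inference machine* is an algorithm that reads such a sequence and outputs indices, its *guesses*. An indexed family is *inferable from positive data* if some machine, on every positive presentation of any nonempty member $R$, makes guesses that converge to a single index of $R$.

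**DEFINITION** A *characteristic set* of $S\subseteq U$ with respect to a class of rules is a finite set $F\subseteq S$ such that every rule in the class that contains $F$ also contains $S$.

The following sufficient condition is known [3, 11, 12].

**LEMMA 2** If every member of an indexed family has a characteristic set with respect to the family, then the family is inferable from positive data.

*Proof* After reading $s_1,\dots,s_t$, call $i$ a *candidate* if $i\le t$ and $s_1,\dots,s_t\in R_i$. The machine outputs the candidate with the smallest *score*
$$\#\bigl(R_i\cap\{u_1,\dots,u_t\}\bigr),$$
choosing the least index in case of a tie. If there is no candidate, it just reads on.

Let $k$ be the least index of the presented rule $R$. Once $t\ge k$ and a characteristic set of $R$ has been read, $k$ is a candidate and every candidate $i$ satisfies $R_i\supseteq R$. From then on no candidate scores less than $k$, and every candidate $i<k$ satisfies $R_i\supsetneq R$. Each of the finitely many $i<k$ with $R_i\supsetneq R$ scores more than $k$ as soon as $\{u_1,\dots,u_t\}$ meets $R_i\setminus R$. Hence the guess is $k$ for all large $t$. $\square$

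## 3. Inductive inference of EFS models from positive data

The next lemma is the only place where the bound on the number of axioms is needed.

**LEMMA 3** For every $S\subseteq HB$ and every $n$ there is an $m$ such that, for all length-bounded EFS's $\Gamma$ with $\#\Gamma\le n$,
$$S[m]\subseteq M(\Gamma)\quad\text{implies}\quad S\subseteq M(\Gamma).$$

*Proof* We define integers $0=m_0<m_1<\dots<m_{n+1}$. Given $m_i$, there are finitely many models $M(\Gamma[m_i])$, by Lemma 1(b). For each of them that does not contain $S$, pick an atom of $S$ that it lacks. Let $m_{i+1}$ exceed $m_i$ and the lengths of all the atoms picked. Then, for every length-bounded $\Gamma$,
$$S[m_{i+1}]\subseteq M(\Gamma[m_i])\quad\text{implies}\quad S\subseteq M(\Gamma[m_i]).\tag{$*$}$$

Put $m=m_{n+1}$, and suppose that $\#\Gamma\le n$ and $S[m]\subseteq M(\Gamma)$. One of the $n+1$ intervals $[m_i,m_{i+1})$ contains the length of no head of $\Gamma$. For this $i$ we have $\Gamma[m_{i+1}]=\Gamma[m_i]$, so Lemma 1(a) gives
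$$S[m_{i+1}]\subseteq M(\Gamma)[m_{i+1}]\subseteq M(\Gamma[m_{i+1}])=M(\Gamma[m_i]).$$
By $(*)$, $S\subseteq M(\Gamma[m_i])\subseteq M(\Gamma)$. $\square$

**THEOREM 4** (Shinohara [15, Theorem 14]) For every $n\ge1$, the class
$$M^n=\{M(\Gamma)\mid \Gamma\text{ is length-bounded},\ \#\Gamma\le n,\ M(\Gamma)\ne\emptyset\}$$
is inferable from positive data.

*Proof* List effectively all length-bounded EFS's with at most $n$ axioms. Their models form an indexed family by Lemma 1(c). Each member $S$ has a characteristic set $S[m]$ by Lemma 3, so Lemma 2 applies. An EFS with empty model is never a candidate, so every guess describes a member of $M^n$. $\square$

## 4. Inductive inference of EFS languages from positive data

A presentation of a language gives no examples for the auxiliary predicates. This causes no difficulty here, because the set $S$ in Lemma 3 need not be a model.

**THEOREM 5** (Shinohara [15, Theorem 15]) For every $n\ge1$, the class
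$$L^n=\{L(\Gamma,p)\mid \Gamma\text{ is length-bounded},\ p\text{ is unary},\ \#\Gamma\le n,\ L(\Gamma,p)\ne\emptyset\}$$
is inferable from positive data.

*Proof* List effectively all pairs $(\Gamma,p)$ with $\Gamma$ length-bounded, $\#\Gamma\le n$ and $p$ unary. Their languages form an indexed family by Lemma 1(c). Let $L$ be a member. For each of the finitely many unary $p$, apply Lemma 3 to $S_p=\{p(w)\mid w\in L\}$, and let $m$ be the largest of the numbers obtained.

If a listed language $L(\Gamma,p)$ contains all words of $L$ shorter than $m$, then $S_p[m]\subseteq M(\Gamma)$. Hence $S_p\subseteq M(\Gamma)$, that is, $L\subseteq L(\Gamma,p)$. These words therefore form a characteristic set of $L$, and Lemma 2 applies. As before, the empty language is never guessed. $\square$

## 5. Discussion

The proof of Shinohara's theorem is now complete. The numbers $m_i$ occur only in the analysis, and the machine never has to compute them. We claim no bound on the running time or on the number of mind changes; for the latter see [9]. We close by showing that the method also recovers two other known results.

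The first is finite elasticity, the intermediate result of [15]. In the form given in [14], it says that there are no elements $s_0,s_1,\dots$ and rules $R_1,R_2,\dots$ in the class such that $s_0,\dots,s_{k-1}\in R_k$ and $s_k\notin R_k$ for all $k\ge1$. The arguments above give a characteristic set to every subset of $U$, whether or not it belongs to $M^n$ or $L^n$. A characteristic set of $\{s_0,s_1,\dots\}$ would lie in $R_k$ for large $k$ and force $s_k\in R_k$. So both classes have finite elasticity. The connection between these two notions is well known; see [6, 11, 12].

The second is Shinohara's extension to monotonic formal systems [16]. There a *system* is a finite set $\Gamma$ of arbitrary expressions. It defines a rule $R(\Gamma)$, and $\Delta\subseteq\Gamma$ implies $R(\Delta)\subseteq R(\Gamma)$. A system is *reduced* with respect to $F$ if it is minimal under inclusion among the systems whose rules contain $F$. To treat this setting, we count subsets in place of intervals.

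**PROPOSITION 6** Fix $n$. Suppose that, for each finite $F\subseteq U$, the systems with at most $n$ expressions that are reduced with respect to $F$ define only finitely many rules. Then every $S\subseteq U$ has a characteristic set with respect to $\{R(\Gamma)\mid\#\Gamma\le n\}$. If this class is an indexed family, it is inferable from positive data.

*Proof* Let $F_0=\emptyset$. Given $F_i$, consider the finitely many rules $R(\Delta)$ with $\#\Delta\le n$ and $\Delta$ reduced with respect to $F_i$. For each of them that does not contain $S$, pick an element of $S$ that it lacks. Add these elements to $F_i$ to obtain $F_{i+1}$.

Suppose that $\#\Gamma\le n$ and $F_{2^n}\subseteq R(\Gamma)$. For $0\le i\le 2^n$, choose $\Delta_i\subseteq\Gamma$ reduced with respect to $F_i$. Since $\Gamma$ has at most $2^n$ subsets, $\Delta_i=\Delta_j$ for some $i<j$. Then $F_{i+1}\subseteq F_j\subseteq R(\Delta_i)$, so the choice of $F_{i+1}$ gives $S\subseteq R(\Delta_i)\subseteq R(\Gamma)$. Thus $F_{2^n}$ is a characteristic set of $S$, and the last assertion follows from Lemma 2. $\square$

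For a systematic treatment of characteristic sets and finite elasticity in topological terms, see [6, 7].

## References

[1] Akama, Y.: Set systems: order types, continuous nondeterministic deformations, and quasi-orders, arXiv:1106.5294, 2011.

[2] Angluin, D.: Inductive inference of formal languages from positive data, Inform. Contr., 45, 117–135, 1980.

[3] Angluin, D.: Inference of reversible languages, J. ACM, 29, 741–765, 1982.

[4] Arikawa, S., Shinohara, T. and Yamamoto, A.: Elementary formal system as a unifying framework for language learning, Proc. 2nd Workshop Comput. Learning Theory, 312–327, 1989.

[5] Borodin, A.: Computational complexity and the existence of complexity gaps, J. ACM, 19, 158–174, 1972.

[6] de Brecht, M.: Topological and Algebraic Aspects of Algorithmic Learning Theory, Ph.D. thesis, Kyoto University, 2010.

[7] de Brecht, M. and Yamamoto, A.: Topological properties of concept spaces (full version), Inform. Comput., 208, 327–340, 2010.

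[8] Gold, E. M.: Language identification in the limit, Inform. Contr., 10, 447–474, 1967.

[9] Jain, S. and Sharma, A.: Elementary formal systems, intrinsic complexity, and procrastination, Inform. Comput., 132, 65–84, 1997.

[10] Kanazawa, M.: Learnable Classes of Categorial Grammars, CSLI Publications, 1998.

[11] Kobayashi, S.: Approximate identification, finite elasticity and lattice structure of hypothesis space, Technical Report CSIM 96-04, University of Electro-Communications, 1996.

[12] Lange, S., Zeugmann, T. and Zilles, S.: Learning indexed families of recursive languages from positive data, Technical Report TCS-TR-A-07-31, Hokkaido University, 2007.

[13] Moriyama, T. and Sato, M.: Properties of language classes with finite elasticity, IEICE Trans. Inf. Syst., E78-D, 532–538, 1995.

[14] Motoki, T., Shinohara, T. and Wright, K.: The correct definition of finite elasticity: corrigendum to identification of unions, Proc. 4th Workshop Comput. Learning Theory, 375, 1991.

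[15] Shinohara, T.: Inductive inference from positive data is powerful, RIFIS Technical Report 20, Kyushu University, 1989. Also in Proc. 3rd Workshop Comput. Learning Theory, 1990. Theorem numbers refer to the report.

[16] Shinohara, T.: Inductive inference of monotonic formal systems from positive data, New Generation Computing, 8, 371–384, 1991.

[17] Shinohara, T.: Rich classes inferable from positive data: length-bounded elementary formal systems, Inform. Comput., 108, 175–186, 1994.

[18] Smullyan, R. M.: Theory of Formal Systems, Princeton Univ. Press, 1961.

[19] Wright, K.: Identification of unions of languages drawn from an identifiable class, Proc. 2nd Workshop Comput. Learning Theory, 328–333, 1989.
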